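\documentclass[11pt]{amsproc}
\usepackage{amssymb,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}

\title[The cost of truncating the max-min reformulation]{The Cost of Truncating the Max-Min Reformulation of Convex--Non-concave Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A min-max problem that is convex in $x\in\R^{d_x}$ has the same value as a max-min problem in which the maximizer moves first and names $d_x+1$ points. The EXOTIC algorithm of Maheshwari, Pimpalkhare and Chatterjee solves the latter by a tree search over such tuples. One may try to improve it by sharing work among the inner convex problems, or by shortening the tuples.

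We prove lower bounds for the shortened problems. Let $v_k$ be the value for tuples of length $k$. We consider randomized first-order algorithms that estimate $v_k$ to accuracy $\eps$, for Lipschitz objectives on the product of the unit ball and $[0,1]^{d_y}$, with $k$ and $d_y$ fixed. If $d_x\ge(2d_y+1)(k-1)$, then solving a separate convex problem for every tuple in a grid is optimal up to a logarithmic factor. For $d_x\ge\eps^{-2}$ the query complexity is $\Theta(\eps^{-kd_y-2})$, which matches the exponent of EXOTIC. The case $k=1$ is non-convex--concave min-max optimization.

In fixed dimension, truncation makes the problem much harder. The exponent of $1/\eps$ is $d_y$ for $k=d_x+1$. We show that it is at least $d_y+(d_x-2)/3$ for $k=d_x\ge2$, and lies between $d_y+(d_x-3)/2$ and $d_y+(d_x-1)/2$ for $k=d_x-1\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

The value
\[
\min_{x\in X}\max_{y\in Y}f(x,y)
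\]
is the worst-case cost of the best decision in robust optimization, uniform approximation and zero-sum games. If $f$ is convex in $x\in\R^{d_x}$ but not concave in $y\in\R^{d_y}$, the two operations cannot in general be exchanged. They can be exchanged if the maximizer may name several points. The values
\begin{equation}\label{eq:vk}
v_k:=\max_{y_1,\dots,y_k\in Y}\ \min_{x\in X}\ \max_{1\le i\le k}f(x,y_i)
\end{equation}
increase with $k$ and reach the minimax value by $k=d_x+1$. This fact goes back to \cite{BKS}. It underlies the method of \cite{Das} for semi-infinite programs, and the sequence $(v_k)$ appears in the analysis of the scenario approach in \cite{WJ}.

Maheshwari, Pimpalkhare and Chatterjee \cite{MPC} turn this identity into a global algorithm, EXOTIC. It runs an optimistic tree search over tuples and calls a convex solver at each node. If the solver has error $O(s^{-\gamma})$ after $s$ steps, their guarantee for accuracy $\eps$ is $\tilde O(\eps^{-d-1/\gamma})$ steps, where $d$ is the near-optimality dimension of the outer problem. The guarantee applies to tuples of any length $k$, and for Lipschitz objectives $d$ can be as large as $kd_y$. This raises two questions.
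\begin{enumerate}[leftmargin=3em]
\item[\textsf{(Q1)}] Must the outer cost $\eps^{-d}$ and the inner cost $\eps^{-1/\gamma}$ multiply? Nearby tuples give nearly the same convex problem, and all tuples are built from one function $f$.
\item[\textsf{(Q2)}] Can one save work by taking $k\le d_x$ and settling for the lower bound $v_k$?
\end{enumerate}

The closest result on \textsf{(Q1)} that we know is due to Fiegel, Gabillon and Valko \cite{FGV}. They prove that the exponent $d+1/\gamma$ is optimal in multi-fidelity optimization; see \cite{MG} for certified algorithms. In that model the price of an accurate evaluation is postulated, so the bound does not cover warm starts or the reuse of gradients. First-order lower bounds are known for a single convex problem \cite{NY,GN,BGP}, for the maximum of finitely many convex functions \cite{CJJS}, and for stationary points of non-convex--concave problems \cite{WGY}. We know of no earlier study of the query complexity of \eqref{eq:vk} for $2\le k\le d_x$.

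We take $X$ to be the unit ball, $Y=[0,1]^{d_y}$ and $f$ Lipschitz, and we allow arbitrary randomized first-order algorithms. There are three contributions.
\begin{enumerate}[leftmargin=3em]
\item[(A)] \emph{The costs multiply for short tuples.} If $d_x\ge(2d_y+1)(k-1)$, estimating $v_k$ takes $\tilde\Theta(\eps^{-kd_y}\min\{d_x,\eps^{-1/\gamma}\})$ queries, where $\gamma\in[1/2,2]$ is the optimal solver rate for the smoothness of $f$ (Theorem~\ref{thm:short}). For $k=1$, which is the non-convex--concave problem of \cite{MPC}, the lower bound extends to every near-optimality dimension $d\in(0,d_y]$ (Theorem~\ref{thm:nod}).

\item[(B)] \emph{Truncation raises the complexity.} In fixed dimension the exponent of $1/\eps$ is $d_y$ for $k=d_x+1$, and it is strictly larger for every $2\le k\le d_x$. For $d_x\ge3$, dropping one point raises it by at least $(d_x-2)/3$, and dropping two raises it by at least $(d_x-3)/2$. No choice of $k$ raises it by more than $(d_x-1)/2$ (Theorem~\ref{thm:fixed}).

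\item[(C)] \emph{Explicit hard instances.} We construct families of convex functions in which $k-1$ members single out one of many locations. A further convex function hides an independent problem at each location (Section~\ref{sec:inst}). A space-filling curve and an additive checksum let the locations fill almost a hypersurface of $\R^{d_x}$.
\end{enumerate}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max\{t,0\}$, and $|u|_H^2=u^\top Hu$ for $H\succeq0$. Distances in $Y$ are measured in $\|\cdot\|_\infty$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\eps)$.

\section{Truncated Reformulation of Convex--Non-concave Minimax Optimization}

Let $X$ be the closed unit ball of $\R^{d_x}$ and let $Y=[0,1]^{d_y}$. Fix $\nu\in[0,1]$ and put
\[
\gamma:=(1+3\nu)/2 .
\]
Let $\mathcal F_\nu$ be the class of functions $f:\R^{d_x}\times Y\to\R$, convex and differentiable in $x$, such that for all $x,x'\in X$ and $y,y'\in Y$:
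\begin{enumerate}[label=(\roman*)]
\item $\|\nabla_xf(x,y)\|\le1$;
\item $|f(x,y)-f(x,y')|\le\|y-y'\|_\infty$;
\item $\|\nabla_xf(x,y)-\nabla_xf(x',y)\|\le2\|x-x'\|^\nu$.
\end{enumerate}
For $\nu=0$, condition (iii) follows from (i), so $\mathcal F_0$ is the Lipschitz class. For $w=(y_1,\dots,y_k)\in Y^k$, let
\[
F(x,w):=\max_i f(x,y_i),\qquad G_k(w):=\min_{x\in X}F(x,w),\qquad v_k(f):=\max_{w\in Y^k}G_k(w).
\]

\begin{remark}\label{rem:helly}
By the minimax theorem, $v_k$ is the largest expected payoff that the maximizer can guarantee with a mixed strategy on at most $k$ points. The number $-v_1$ is the value of the non-convex--concave problem $\min_y\max_x(-f)$. For $k\ge d_x+1$, Helly's theorem applied to the compact convex sets $\{x\in X:f(x,y)\le v_k\}$ gives $v_k=\min_x\max_yf$; compare \cite[Proposition 2.1]{MPC}.
\end{remark}

\begin{definition}
A \emph{query} at $(x,y)\in X\times Y$ returns $f(x,y)$ and $\nabla_xf(x,y)$. Let $Q_k(\eps)$ be the least $Q$ for which some randomized algorithm, on every $f\in\mathcal F_\nu$, makes at most $Q$ queries and with probability at least $2/3$ outputs a number within $\eps$ of $v_k(f)$.
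\end{definition}

Computation between queries is free. Our lower bounds use only that an answer is determined by $f$ on an arbitrarily small neighborhood of the query. They therefore remain valid if derivatives in $y$ are also returned wherever they exist.

\section{Complexity}

\subsection{Algorithms}
We compare the lower bounds with three deterministic methods built from standard tools. The first solves one convex problem for each tuple in a grid. The second reconstructs the sublevel sets of $f$ by the approximation scheme of \cite{Dudley,BI}. The third discretizes $Y$ in the original min-max problem.

\begin{proposition}\label{prop:upper}
Let $0<\eps\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item $Q_k(\eps)\le C\eps^{-kd_y}\min\{d_x\log(1/\eps),\eps^{-1/\gamma}\}$, with $C=C(k,d_y)$.
\item $Q_k(\eps)\le C\eps^{-d_y-(d_x-1)/2}\log^2(1/\eps)$, with $C=C(d_x,d_y)$.
\item If $k\ge d_x+1$, then $Q_k(\eps)\le Cd_x\eps^{-d_y}\log(1/\eps)$, with $C=C(d_y)$.
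\end{enumerate}
\end{proposition}

Appendix~\ref{app:upper} contains the proof.

\subsection{Analysis for short tuples}
The first method cannot be improved when $d_x$ is large compared with $kd_y$.

\begin{theorem}\label{thm:short}
Suppose that $d_x\ge(2d_y+1)(k-1)$. There are $c,\eps_0>0$, depending only on $k$ and $d_y$, such that for $\eps\le\eps_0$,
\[
Q_k(\eps)\ge c\,\eps^{-kd_y}\min\{d_x,\eps^{-1/\gamma}\}.
\]
In particular, $Q_k(\eps)=\Theta(\eps^{-kd_y-1/\gamma})$ if also $d_x\ge\eps^{-1/\gamma}$.
\end{theorem}

\begin{remark}
For the dyadic partition of $Y^k$, the near-optimality dimension of $G_k$ is at most $kd_y$. With the solver of Appendix~\ref{app:upper}, the guarantee of \cite{MPC} is thus $\tilde O(\eps^{-kd_y-1/\gamma})$. By Theorem~\ref{thm:short}, only its logarithmic factors can be improved uniformly in $d_x$.
\end{remark}

For the non-convex--concave problem we can also prescribe the near-optimality dimension. Let $\mathcal F_\nu(d,C_0)$ consist of those $f\in\mathcal F_\nu$ such that, for every $j\ge0$, at most $C_02^{dj}$ dyadic cubes of side $2^{-j}$ contain a point with $G_1\ge v_1-2\cdot2^{-j}$. This is the condition of \cite{MPC} for the dyadic partition and decay rate $1/2$.

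\begin{theorem}\label{thm:nod}
Let $0<d\le d_y$. There are $C_0,c,\eps_0>0$, depending only on $d$ and $d_y$, such that for $\eps\le\eps_0$ the following holds. Every randomized algorithm that estimates $v_1$ within $\eps$, with probability at least $2/3$ on each $f\in\mathcal F_\nu(d,C_0)$, needs at least $c\,\eps^{-d}\min\{d_x,\eps^{-1/\gamma}\}$ queries.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Analysis in fixed dimension}
Now fix $d_x$, $d_y$ and $\nu$. Let $\underline e_k$ and $\overline e_k$ be the lower and upper limits of $\log Q_k(\eps)/\log(1/\eps)$ as $\eps\to0$.

\begin{theorem}\label{thm:fixed}
If $k=1$ or $k\ge d_x+1$, then $\underline e_k=\overline e_k=d_y$. If $2\le k\le d_x$, then
\[
\overline e_k\le\min\Big\{kd_y,\ d_y+\frac{d_x-1}2\Big\},
\]
and the following lower bounds hold:
\begin{enumerate}[label=(\roman*)]
\item $\underline e_k\ge\min\{kd_y,\ d_y+(d_x-k+1)/2\}$;
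\item $\underline e_k\ge\min\{kd_y-k/2,\ d_y+(d_x-3)/2\}$, provided that $k\le d_x-1$;
\item $\underline e_k\ge d_y+(k-2)/3$.
\end{enumerate}
\end{theorem}

This theorem is also proved in Appendix~\ref{app:main}. Table~\ref{tab} illustrates it.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$k$ & $1$ to $11$ & $12$ to $14$ & $15$ to $69$ & $70$ & $\ge71$\\
\midrule
exponent at least & $3k$ & $32.5$ & $36.5$ & $25.6$ & $3$\\
exponent at most & $3k$ & $37.5$ & $37.5$ & $37.5$ & $3$\\
\bottomrule
\end{tabular}
\medskip
\caption{The exponent of $1/\eps$ for $d_x=70$ and $d_y=3$.}\label{tab}
\end{table}

\begin{remark}
The theorem gives the exact exponent for $k=2$, for $k-1\le d_x/(2d_y+1)$, and for $k\ge d_x+1$. It gives the exponent within $1$ when $(d_x-2)/(2d_y-1)\le k-1\le d_x-2$. That range includes $k=d_x-1$ for every $d_y$. In the remaining cases, including $k=d_x$, our bounds can differ by a constant factor in the exponent, and we do not know its exact value.
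\end{remark}

\begin{remark}
The answer to \textsf{(Q2)} is thus negative in the worst case. In fixed dimension, the bounds $v_2,\dots,v_{d_x}$ all cost more than the minimax value that they approximate. This conclusion does not apply under a promise that $v_k$ already equals the minimax value, since the method of Proposition~\ref{prop:upper}(iii) is then available.
\end{remark}

\section{Hand-crafted Instances}\label{sec:inst}

All our lower bounds come from the following structure.

\begin{definition}\label{def:sel}
A \emph{selector system} for $k$, of dimension $D$, scale $\eta$ and constant $L$, consists of
\begin{itemize}
\item a convex quadratic $A$ on $\R^D$ with Hessian $H\preceq I$ and $|A(0)|,\|\nabla A(0)\|\le L$;
\item functions $s_1,\dots,s_{k-1}:\R^D\times Y\to\R$, convex and differentiable in $\xi\in\R^D$;
\item a finite set $\mathcal P\subset\R^D$ of \emph{locations}.
\end{itemize}
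On $\{\|\xi\|\le4k\}\times Y$, the functions $s_i$ and $\nabla_\xi s_i$ must be bounded by $L$, with $\nabla_\xi s_i$ being $L$-Lipschitz in $\xi$ and $s_i$ being $L$-Lipschitz in $y$.

We call $s_i(\cdot,y)$ a \emph{selector of type $i$}. A point $\xi$ \emph{satisfies} a list of selectors if $\|\xi\|\le3k$ and all of them are nonpositive at $\xi$. Let $A_P(\xi):=A(\xi)-\frac12|\xi-P|_H^2$ be the linearization of $A$ at $P$. We require:
\begin{enumerate}[leftmargin=3em]
\item[(S1)] Any list of at most $k$ selectors is satisfied by some $\xi$. One can take $A(\xi)\le0$ if there are at most $k-1$ of them, and $A(\xi)\le-1/8$ if there are at most $k-2$.
\item[(S2)] For each $P\in\mathcal P$ there are $y_1,\dots,y_{k-1}$ with $A_P+\sum_is_i(\cdot,y_i)\ge0$ on $\R^D$.
\item[(S3)] Distinct $P,P'\in\mathcal P$ have $|P-P'|_H\ge6\sqrt\eta$.
\end{enumerate}
\end{definition}

By (S1), the family made of $A$ and the selectors has $v_k\le0$. By (S2), raising $A$ slightly near a single location makes $v_k$ positive. An algorithm must therefore inspect a constant fraction of the locations. Lower bounds that hide a change near one of many extreme points are familiar; see \cite{BCZ} for linear programs with a weaker oracle. The next result adds a factor $\eta^{-d_y}$ for the last point of the tuple, and makes each inspection cost order $T$ queries.

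\begin{proposition}\label{prop:transfer}
Consider a selector system with $\eta\le1/8$. Let $T\ge0$ be an integer with $D+T\le d_x$ and $T\le\eta^{-1/\gamma}$. Then, for some $c=c(k,d_y,L)>0$,
\[
Q_k(c\eta)\ge c\,\eta^{-d_y}\,|\mathcal P|\max\{T,1\}.
\]
\end{proposition}

Appendix~\ref{app:transfer} contains the proof. It remains to fit many locations into few dimensions. The difficulty is that (S1) constrains every list of selectors, including lists that correspond to no location.

\begin{proposition}\label{prop:systems}
Fix $k\ge2$, $d_y$ and $\delta>0$. There are $L,c>0$ such that, for all sufficiently small $\eta$, there exist selector systems of scale $\eta$ and constant $L$ with
\begin{enumerate}[label=(\roman*)]
\item $D=k-1+q$ and $|\mathcal P|\ge c\eta^{-q/2}$, for any integer $0\le q\le2d_y(k-1)$;
\item $D=k+1+q$ and $|\mathcal P|\ge c\eta^{-(q+k-2)/2+\delta}$, for any integer $0\le q\le2(d_y-1)(k-1)$;
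\item $D=k$ and $|\mathcal P|\ge c\eta^{-(k-2)/3}$.
\end{enumerate}
Part (i) also holds for $k=1$, with $D=0$, $A=0$ and one location.
\end{proposition}

Appendix~\ref{app:systems} gives the constructions. In (i), each selector points to a place on its own sphere, so each loses one dimension, the radial one. In (ii), the selectors also choose their radii, subject to a fixed sum of squares. A list whose radii are too large would violate (S1), so two extra coordinates carry a checksum that gives every such list a direction of descent. Part (iii) uses one extra coordinate, at the price of a flatter $A$. The zero-sum condition recalls the $k$-SUM reductions of computational geometry \cite{GO}, and the checksum is an additive relative of Whitney's example \cite{Whitney}.

\appendix

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

The center of gravity method minimizes a convex function of oscillation $V$ on $X$ to accuracy $\delta$ with $O(d_x\log(2+V/\delta))$ evaluations of the function and a subgradient \cite[Theorem 2.1]{Bubeck}. Put $\delta=\eps/8$, and let $\mathcal N$ be a $\delta$-net of $Y$ of size $O(\delta^{-d_y})$. Replacing $Y$ by $\mathcal N$ changes $v_k$ by at most $\delta$.

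\emph{Part (iii).} By Remark~\ref{rem:helly}, it suffices to apply this method to $\max_{y\in\mathcal N}f(\cdot,y)$.

\emph{Part (i).} We minimize $F=F(\cdot,w)$ to accuracy $\delta$ for every $w\in\mathcal N^k$. The center of gravity method gives the first term of the minimum. For the second we need a solver with error $O(s^{-\gamma})$ after $ks$ queries. Such solvers are known \cite{Lan}, and we recall the standard argument.

Let $\ell(x;u)=\max_i\{f(u,y_i)+\langle\nabla_xf(u,y_i),x-u\rangle\}$. For $0<\tau\le1$ there is $M=O(\tau^{-(1-\nu)/(1+\nu)})$ with
\[
\ell(x;u)\le F(x)\le\ell(x;u)+2\|x-u\|^{1+\nu}\le\ell(x;u)+\tfrac M2\|x-u\|^2+\tau .
\]
Start from $x_0=z_0=0$. With $\theta_t=2/(t+2)$ and $u_t=(1-\theta_t)x_t+\theta_tz_t$, let $z_{t+1}$ minimize
\[
\ell\big((1-\theta_t)x_t+\theta_tz;\,u_t\big)+\tfrac12M\theta_t^2\|z-z_t\|^2
\]
over $z\in X$, and set $x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}$. Let $x^*$ minimize $F$, with value $F^*$. Strong convexity of the subproblem gives
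\[
F(x_{t+1})-F^*\le(1-\theta_t)(F(x_t)-F^*)+\tfrac12M\theta_t^2\big(\|x^*-z_t\|^2-\|x^*-z_{t+1}\|^2\big)+\tau .
\]
Divide by $\theta_t^2$ and sum, using $(1-\theta_{t+1})/\theta_{t+1}^2\le1/\theta_t^2$. This yields $F(x_s)-F^*=O(M/s^2+s\tau)$, which is $O(s^{-\gamma})$ for $\tau=s^{-3(1+\nu)/2}$.

\emph{Part (ii).} Fix a level $t$ and a point $y\in\mathcal N$, and let $K=\{x\in X:f(x,y)\le t\}$. Take a $\sqrt\delta$-net of the sphere of radius $2$, of size $O(\delta^{-(d_x-1)/2})$. For each net point $a$, use $O(\log(1/\delta))$ queries to find a $\delta$-minimizer $x_a\in X$ of
\[
\|x-a\|+\tfrac3\delta\,(f(x,y)-t)^+ .
\]
Keep $x_a$ if $f(x_a,y)\le t+\delta$. Let $S_y$ be the set of points of $X$ within $2\delta$ of the convex hull of the kept points. Then $f(\cdot,y)\le t+3\delta$ on $S_y$.

We claim that $K\subset S_y$. Let $x\in K$. Comparing $x_a$ with $x$ shows that every $x_a$ is kept and that $\|x_a-a\|\le\|x-a\|+\delta$. Let $u$ be the projection of $x$ on the hull. We may assume $u\ne x$, and put $\theta=(x-u)/\|x-u\|$. Choose $a$ within $\sqrt\delta$ of the point where the ray $x+\R_+\theta$ meets the sphere. Then $\langle\theta,a-x\rangle\ge1/2$, and the component of $a-x$ orthogonal to $\theta$ has norm at most $\sqrt\delta$. Hence
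\[
\|a-x\|\le\langle\theta,a-x\rangle+\delta,\qquad
\|a-x_a\|\ge\langle\theta,a-u\rangle=\langle\theta,a-x\rangle+\|x-u\|.
\]
It follows that $\|x-u\|\le2\delta$, as claimed.

If every $k$ of the sets $S_y$, with repetitions allowed, have a common point, then $v_k\le t+4\delta$. Otherwise $v_k>t$. Since $|v_k-f(0,0)|\le2$, bisection needs $O(\log(1/\eps))$ levels. \qed

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Constants in this appendix depend only on $k$, $d_y$ and $L$. We use the Moreau envelope
\[
\env_\lambda\varphi(\zeta):=\min_u\Big\{\varphi(u)+\frac{\|u-\zeta\|^2}{2\lambda}\Big\}.
\]
If $\varphi$ is convex and $a$-Lipschitz, so is its envelope, the gradient of the envelope is $(1/\lambda)$-Lipschitz, and the minimizing $u$ lies within $a\lambda$ of $\zeta$. The operation is monotone, commutes with adding constants, and satisfies $\inf\varphi\le\env_\lambda\varphi\le\varphi$.

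Each hidden problem asks for an unknown point of a cube. Such problems, and their smoothing, are classical sources of lower bounds \cite{NY,BGP,GN}. They suit us because all of them lie within a bounded uniform distance of one known function.

\subsection{The instance}
Take a $9\eta$-separated set $\mathcal Y\subset Y$ with at least $(9\eta)^{-d_y}$ points. A \emph{site} is a pair $\alpha=(P_\alpha,y_\alpha)\in\mathcal A:=\mathcal P\times\mathcal Y$. Put $B=20\max\{T,1\}$ and $\lambda=1/B$. Give each site a \emph{secret} $\sigma_\alpha\in\{1/B,2/B,\dots,1\}^T$ and a \emph{floor} $\mu_\alpha\in[0,1/8]$. On $\R^T$ define
\[
\psi_0=\env_\lambda\|\cdot\|_\infty-2,\qquad
\psi_\alpha=\env_\lambda\max\{\|\cdot-\sigma_\alpha\|_\infty,\mu_\alpha\},
\]
where the norm on $\R^0$ is zero. Then
\[
\mu_\alpha\le\psi_\alpha\le\psi_0+3,\qquad \psi_\alpha(\sigma_\alpha)=\mu_\alpha,\qquad\psi_0(\sigma_\alpha)\le-1,\qquad\psi_0(0)=-2 .
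\]
Let $h(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define
\begin{align*}
t_\alpha(\xi,\zeta,y)&=\psi_\alpha(\zeta)-\psi_0(\zeta)-\frac{|\xi-P_\alpha|_H^2}{2\eta}-\frac{\|y-y_\alpha\|_\infty}\eta,\\
b(\xi,\zeta,y)&=A(\xi)+\eta\psi_0(\zeta)+\eta\sum_{\alpha}h\big(t_\alpha(\xi,\zeta,y)\big).
\end{align*}
We call $b(\cdot,\cdot,y)$ a \emph{test function}.

The term of $\alpha$ vanishes unless $(\xi,y)$ belongs to
\[
U_\alpha=\{|\xi-P_\alpha|_H^2\le8\eta,\ \|y-y_\alpha\|_\infty\le4\eta\}.
\]
These closed sets are pairwise disjoint, by (S3) and the choice of $\mathcal Y$. So near any point there is an $\alpha$ with
\[
b=\smax\big(A+\eta\psi_0,\ A_{P_\alpha}+\eta\psi_\alpha-\|y-y_\alpha\|_\infty\big),
\quad\text{where }\smax(u,v):=u+\eta\,h\Big(\frac{v-u}\eta\Big).
\]
The function $\smax$ is convex and nondecreasing in each argument. Hence $b$ is locally convex, and therefore convex, in $(\xi,\zeta)$. It is also $1$-Lipschitz in $y$.

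We record three estimates:
\begin{align}
b(\xi,\zeta,y_\alpha)&\ge A_{P_\alpha}(\xi)+\eta\mu_\alpha,\label{eq:b1}\\
b(\xi,0,y)&\le A(\xi)+\eta,\label{eq:b2}\\
\min_{\zeta\in[0,1]^T}b(\xi,\zeta,y)&\le\max_\alpha\,(\eta\mu_\alpha-\|y-y_\alpha\|_\infty)^+\quad\text{if }A(\xi)\le0.\label{eq:b3}
\end{align}
The first uses $h(t)\ge t^+$, and the second uses $t_\alpha\le3$. For the third, if $(\xi,y)\in U_\alpha$, take $\zeta=\sigma_\alpha$ and use $A_{P_\alpha}\le A$ and $\smax(-\eta,v)\le v^+$. If $(\xi,y)$ is in no $U_\alpha$, take $\zeta=0$.

Next we place the selectors and the test functions in disjoint slabs of $Y$. Write $s_k=b$. For $1\le i\le k$ let $r_i(y)=3ky^{(1)}-3i+2$, where $y^{(1)}$ is the first coordinate of $y$. Let $\chi_i(y)=(1-\dist(r_i(y),[0,1]))^+$. Let $\tau_i(y)$ be $y$ with its first coordinate replaced by the projection of $r_i(y)$ on $[0,1]$. At most one $\chi_i$ is nonzero at any $y$, and $\tau_i$ maps $\{\chi_i=1\}$ onto $Y$. Define
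\[
f(x,y)=\frac1C\sum_{i=1}^k\chi_i(y)\,s_i\big(\xi,\zeta,\tau_i(y)\big),\qquad \xi=4kx',\quad\zeta=4k\sqrt T\,x''.
\]
Here $x'$ consists of the first $D$ coordinates of $x$ and $x''$ of the next $T$, and the selectors ignore $\zeta$. Each $Cf(\cdot,y)$ is a nonnegative multiple of a selector or a test function, and each of these occurs with multiple $1$. Every pair with $\|\xi\|\le3k$ and $\zeta\in[0,1]^T$ comes from a point of $X$.

\subsection{Regularity}
We show that $f\in\mathcal F_\nu$ for a sufficiently large constant $C$. All gradients here are taken in $x\in X$. A map that is bounded by $a$ and $\ell$-Lipschitz is $\nu$-H\"older with constant $2a^{1-\nu}\ell^\nu$.

The gradients of $\eta\psi_0$ and $\eta\psi_\alpha$ have norm $O(\eta\sqrt T)=O(1)$ and Lipschitz constant $O(\eta T^2)$. Their H\"older constants are thus $O(\eta T^{(1+3\nu)/2})=O(1)$.

The term $h'(t_\alpha)\,\eta\nabla t_\alpha$ of $\nabla b$ is continuous, and it vanishes outside the convex set $\{|\xi-P_\alpha|_H^2\le8\eta\}$. On that set, $\eta\nabla t_\alpha$ has H\"older constant $O(1)$ and norm at most $a=O(\sqrt\eta+\eta\sqrt T)$. The factor $h'(t_\alpha)\in[0,1]$ is $(a/\eta)$-Lipschitz there. The product therefore has H\"older constant
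\[
O(1+a^{1+\nu}\eta^{-\nu})=O\big(1+\eta^{(1-\nu)/2}+\eta T^{(1+\nu)/2}\big)=O(1)
\]
on all of $X$. At most two such terms enter a comparison of $\nabla b$ at two points.

So $b$, $\nabla b$ and the H\"older constant of $\nabla b$ are all $O(1)$. The same holds for the selectors by definition. Since $\chi_i$ and $\tau_i$ are $3k$-Lipschitz, the claim follows.

\subsection{The two values}
In the \emph{null instance} all floors are zero. We claim that it has $v_k\le0$. Consider $k$ functions, each a selector or a test function. If none is a test function, (S1) gives a point where all are nonpositive. If exactly one is, use (S1) and \eqref{eq:b3}. If at least two are, use (S1) and \eqref{eq:b2}.

In the \emph{instance planted at $\alpha$}, we set $\mu_\alpha=1/8$ and keep the other floors zero. By (S2) and \eqref{eq:b1}, some $k-1$ selectors and one test function have sum at least $\eta/8$ everywhere. Hence $v_k\ge\eta/(8kC)$.

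\subsection{Counting queries}\label{app:count}
Choose all secret coordinates independently and uniformly. Consider an algorithm with accuracy $\eta/(20kC)$ that makes at most $Q$ queries. A query \emph{visits} $\alpha$ if $(\xi,\tau_k(y))\in U_\alpha$. It \emph{solves} $\alpha$ if, in addition, $\rho:=\|\zeta-\sigma_\alpha\|_\infty\le1/4$.

Near a query, $f$ depends on the secret and floor of the visited site only. Near $\zeta$, the function $\psi_\alpha$ is determined by its unsmoothed version on the ball of radius $2\lambda\le1/10$ about $\zeta$. If $\rho>1/4$, the floor is inactive on that ball. The runs on the null instance and on the instance planted at $\alpha$ therefore agree until $\alpha$ is solved. The correct outputs for these instances are disjoint, so on the null instance
\begin{equation}\label{eq:third}
\Pr(\alpha\text{ is solved})\ge1/3\qquad\text{for every }\alpha .
\end{equation}
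A query visits at most one site, so $Q\ge|\mathcal A|/3$. This settles the case $T=0$.

Let $T\ge1$. We simulate the run on the null instance by \emph{questions} of the form ``is $\sigma_{\alpha,i}=a$?''. When a query visits $\alpha$, go through the pairs $(i,a)$ in order of decreasing $|\zeta_i-a|$, breaking ties in a fixed way. Ask each question unless it was asked before or $\sigma_{\alpha,i}$ has already been found. The first pair with $\sigma_{\alpha,i}=a$, new or old, reveals $\rho$. Continue through all pairs with $|\zeta_i-a|\ge\rho-4\lambda$. This finds every coordinate that can attain $\|\cdot-\sigma_\alpha\|_\infty$ within distance $2\lambda$ of $\zeta$. It therefore determines the answer to the query.

Given the past, each question is answered positively with probability at least $1/B$. So at most $B$ questions are needed in expectation to reveal $\rho$. At most $10T\le B$ follow, since each $i$ has at most $10$ grid values with $\rho-4\lambda\le|\zeta_i-a|\le\rho$. If $N_\alpha$ is the total number of questions about $\alpha$, then
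\[
\sum_\alpha\mathbb E N_\alpha\le2BQ .
\]

Call a coordinate \emph{lucky} if it is found within the first $B/20$ questions about it. Once the random seed and all other secret coordinates are fixed, the values proposed for it follow a fixed order until it is found. It is thus lucky with probability at most $1/20$. By Markov's inequality, a given site has $T/2$ or more lucky coordinates with probability at most $1/10$.

If $\alpha$ is solved, then each of its coordinates has either been found or been tested against all grid values farther than $1/4$ from $\zeta_i$. There are at least $B/2-1\ge B/20$ such values. So each coordinate that is not lucky has received at least $B/20$ questions. Consequently
\[
\Pr(\alpha\text{ is solved})\le\frac1{10}+\Pr\Big(N_\alpha\ge\frac{TB}{40}\Big)\le\frac1{10}+\frac{40\,\mathbb EN_\alpha}{TB}.
\]
Summing over $\alpha$ and using \eqref{eq:third} gives $Q\ge|\mathcal A|T/400$. \qed

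\section{Proof of Proposition \ref{prop:systems}}\label{app:systems}

Constants in this appendix depend only on $k$, $d_y$ and $\delta$. We begin with two intermediate results. The first combines McShane's extension formula \cite{McShane} with the smooth convex interpolation of \cite{THG}.

\begin{lemma}\label{lem:interp}
Consider finitely many labels $\omega$, each with a point $y_\omega\in Y$ and an affine function $\ell_\omega(\xi)=\langle g_\omega,\xi-\xi_\omega\rangle$. Suppose that for all $\omega,\omega'$,
\begin{equation}\label{eq:interp}
\ell_{\omega'}(\xi_\omega)+\tfrac12\|g_\omega-g_{\omega'}\|^2\le\Lambda\|y_\omega-y_{\omega'}\|_\infty .
\end{equation}
Then there is a function $s(\xi,y)$, convex in $\xi$ and $2\Lambda$-Lipschitz in $y$, whose gradient in $\xi$ is $1$-Lipschitz and bounded by $\max_\omega\|g_\omega\|$, such that
\begin{enumerate}[label=(\alph*)]
\item $s(\cdot,y_\omega)\ge\ell_\omega$ for every $\omega$;
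\item for every $y$ there is an $\omega$ with $s(\cdot,y)\le\ell_\omega+\frac12\|\cdot-\xi_\omega\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s(\cdot,y)=\env_1\max_\omega\{\ell_\omega+\frac12\|g_\omega\|^2-2\Lambda\|y-y_\omega\|_\infty\}$. Its regularity follows from the properties of the envelope. Property (a) holds because $\env_1(\ell_\omega+\frac12\|g_\omega\|^2)=\ell_\omega$.

For (b), let $y_\omega$ be nearest to $y$, so that $2\|y-y_{\omega'}\|_\infty\ge\|y_\omega-y_{\omega'}\|_\infty$ for all $\omega'$. By \eqref{eq:interp}, every term of the maximum is at most $-\frac12\|g_\omega\|^2$ at the point $\xi_\omega-g_\omega$. Hence $s(\xi,y)\le-\frac12\|g_\omega\|^2+\frac12\|\xi-\xi_\omega+g_\omega\|^2$, which is (b).
\end{proof}

\begin{lemma}[Checksum]\label{lem:check}
For sufficiently small $\eta$ there is a finite set $\mathcal C$ of pairs $(\beta,\phi)\in\R\times\R^2$ such that
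\begin{enumerate}[label=(\alph*)]
\item $|\beta|\le1/(32k)$ and $\|\phi\|\le1/4$;
\item any $k-1$ elements, with repetitions allowed, have $\sum_i\beta_i\le\|\sum_i\phi_i\|^2/(6k)$;
\item distinct elements have $|\beta-\beta'|\ge12\sqrt\eta$ and $\|\phi-\phi'\|^2=O(|\beta-\beta'|)$;
\item at least $c\eta^{-(k-2)/2+\delta}$ tuples in $\mathcal C^{k-1}$ have sum zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be a large multiple of $4k^2$. Let $J$ be the largest integer with $R^{-2J-2}/(400k)\ge12\sqrt\eta$. To a word of $J$ digits $(a_l,a'_l)\in\mathbb Z^2$ associate
\[
\beta=\frac1{200kR^2}\sum_{l=1}^J(a_l+Ra_l')R^{-2l},\qquad
\phi=\frac14\sum_{l=1}^J(a_l,a'_l)R^{-l}.
\]
Both maps are additive. Suppose that all entries of a nonzero word are at most $R/4$ in absolute value, and that its first nonzero digit is at position $l$. Then $a_l+Ra_l'\ne0$. Bounding the tails by geometric series gives
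\begin{equation}\label{eq:digits}
\frac{R^{-2l-2}}{400k}\le|\beta|\le\frac{R^{-2l}}{400k},\qquad
\frac{R^{-l}}8\le\|\phi\|\le\frac{R^{1-l}}4 .
\end{equation}

Let $\mathcal C$ come from the words with entries at most $R/(4k)$ in absolute value. Then \eqref{eq:digits} applies to a single word, to a sum of $k-1$ words and to a difference of two words, whenever these are nonzero. This gives (a), (b) and (c), respectively.

For (d), choose $k-2$ words freely with entries in $[0,R/(4k^2)]$, and let the last word be minus their sum. This gives at least $(R/(4k^2))^{2J(k-2)}$ tuples. Since $R^{2J}\ge c\eta^{-1/2}$, it suffices to take $R$ so large that $k\log(4k^2)/\log R\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:systems}(i) and (ii)]
For (i), put $r=0$, $m=d_y$ and $\mathcal C=\{(0,0)\}\subset\R\times\R^0$. This set has properties (a)--(c) of Lemma~\ref{lem:check}. For (ii), put $r=2$ and $m=d_y-1$, and take $\mathcal C$ from that lemma. Write $q=q_1+\dots+q_{k-1}$ with $0\le q_i\le2m$. The variable is $\xi=(\xi_1,\dots,\xi_{k-1},z)$, with $\xi_i\in\R^{q_i+1}$ and $z\in\R^r$. Let
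\[
A(\xi)=\tfrac12\sum_i(\|\xi_i\|^2-1).
\]

\emph{Selectors.} A label of type $i$ is a triple $\omega=(p,\beta,\phi)$. Here $(\beta,\phi)\in\mathcal C$, and $p$ belongs to a grid of spacing $6\sqrt\eta$ in the cube $[0,1/(8\sqrt{2d_y})]^{q_i}$. Define
\[
P_\omega=\big(p,\sqrt{1+2\beta-\|p\|^2}\big),\qquad
\ell_\omega(\xi_i,z)=\langle P_\omega,P_\omega-\xi_i\rangle+\langle\phi,z\rangle .
\]
Then $\frac12(\|P_\omega\|^2-1)=\beta$. Also $\|P_\omega-e\|\le1/4$, where $e$ is the last unit vector of $\R^{q_i+1}$.

Hilbert's curve is a $\frac12$-H\"older map of $[0,1]$ onto $[0,1]^2$ \cite{Sagan}. Products, projections and scaling give a $\frac12$-H\"older map of $[0,1]^m$ onto the cube above. Let the first $m$ coordinates of $y_\omega$ be a preimage of $p$. In case (ii), let its last coordinate be $\frac12+\beta$.

With base points $(P_\omega,0)$, the left side of \eqref{eq:interp} equals
\[
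\|P_\omega-P_{\omega'}\|^2+\beta'-\beta+\tfrac12\|\phi-\phi'\|^2
=O\big(\|p-p'\|^2+|\beta-\beta'|\big)=O(\|y_\omega-y_{\omega'}\|_\infty).
\]
Lemma~\ref{lem:interp} thus gives a function $s_i$ of $(\xi_i,z,y)$ with the required regularity. Each selector of type $i$ is bounded above by one of the functions
\[
u_\omega(\xi_i,z)=\ell_\omega(\xi_i,z)+\tfrac12\|\xi_i-P_\omega\|^2+\tfrac12\|z\|^2 .
\]

\emph{Condition (S1).} It suffices to treat lists of functions $u_\omega$. All points chosen below have norm at most $3k$. For every label,
\[
u_\omega(\tfrac54e,0)=-\tfrac7{32}+\tfrac12\langle P_\omega-e,e\rangle+\tfrac32\|P_\omega-e\|^2\le0 .
\]
So the point with $z=0$ and all $\xi_i=\frac54e$ satisfies every list.

Next, take a list of at most $k-1$ labels in which some type is missing. Put $z=0$. Let $\xi_i$ be $0$ if type $i$ is missing, $P_\omega$ if it occurs once with label $\omega$, and $\frac54e$ if it is repeated. The contributions to $A$ are $-\frac12$, $\beta$ and $\frac9{32}$, respectively. At least as many types are missing as are repeated. Hence $A\le-\frac7{32}+\frac1{32}<-\frac18$. This covers all lists of at most $k-2$ labels.

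There remains a list with one label $\omega_i$ of each type. Write $P_i=P_{\omega_i}$ and $\Phi=\sum_i\phi_i$, and take
\[
z=-\frac\Phi{3k},\qquad\xi_i=(1+\theta_i)P_i,\qquad\theta_i=\frac{\langle\phi_i,z\rangle+\|z\|^2}{\|P_i\|^2}.
\]
Since $\|\phi_i\|\le\frac14$, $\|z\|\le\frac1{12}$ and $\|P_i\|\ge\frac34$, we have $|\theta_i|\,\|P_i\|\le\|z\|$. Therefore $u_{\omega_i}(\xi_i,z)=\frac12(\theta_i^2\|P_i\|^2-\|z\|^2)\le0$. By Lemma~\ref{lem:check}(b),
\begin{align*}
A(\xi)&=\sum_i\big(\beta_i+\theta_i\|P_i\|^2+\tfrac12\theta_i^2\|P_i\|^2\big)\\
&\le\sum_i\beta_i+\langle\Phi,z\rangle+\tfrac32k\|z\|^2=\sum_i\beta_i-\frac{\|\Phi\|^2}{6k}\le0 .
\end{align*}

\emph{Conditions (S2) and (S3).} Let $\mathcal P$ consist of the points $P=(P_{\omega_1},\dots,P_{\omega_{k-1}},0)$ with $\sum_i(\beta_i,\phi_i)=0$. For such a point, $A(P)=0$ and $A_P=-\sum_i\ell_{\omega_i}$. So (S2) follows from Lemma~\ref{lem:interp}(a).

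Distinct labels of one type differ in $p$ or in $\beta$, and $|\beta-\beta'|\le\frac54\|P_\omega-P_{\omega'}\|$. In either case $\|P_\omega-P_{\omega'}\|\ge6\sqrt\eta$, which gives (S3). Finally, $|\mathcal P|$ is at least $c\eta^{-q/2}$ times the number of zero-sum tuples in $\mathcal C^{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:systems}(iii)]
Put $\Delta=(48^2k\eta)^{1/3}$ and $\kappa=\Delta/(16k)$, and assume that $\Delta\le1$. The variable is $\xi=(u,z)\in\R^{k-1}\times\R$. Let $a(t)=t+\kappa t^2/2$ and $A(\xi)=\sum_ia(u_i)$.

For $|\beta|\le\frac12$ let $p(\beta)=(\sqrt{1+2\kappa\beta}-1)/\kappa$, so that $a(p(\beta))=\beta$. Both $a'(p(\beta))$ and $p'(\beta)$ lie in $[\frac12,2]$, and $|p(\beta)|\le1$. Let $\mathcal C=\Delta\mathbb Z\cap[-\frac12,\frac12]$ and
\[
\ell_\beta(u_i,z)=a'(p(\beta))\,(p(\beta)-u_i)+\beta z .
\]
For $\|\xi\|\le4k$ this is $\Lambda$-Lipschitz in $\beta$, with $\Lambda$ depending only on $k$. Define
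\[
s_i(\xi,y)=\ell_\beta(u_i,z)-\Lambda\dist(\beta,\mathcal C),\qquad\text{where }\beta=y^{(1)}-\tfrac12 .
\]
These functions are affine in $\xi$ and have the required regularity. On the ball $\|\xi\|\le4k$, each selector is at most some $\ell_\beta$ with $\beta\in\mathcal C$. It suffices to check (S1) for these.

The point with $z=0$ and all $u_i=1$ satisfies every list. If type $i$ is missing, change $u_i$ to $-2k$. Then $A\le k-2k+2\kappa k^2<-\frac18$.

Now take one $\beta_i\in\mathcal C$ of each type, and write $p_i=p(\beta_i)$. If $\sum_i\beta_i\le0$, take $u_i=p_i$ and $z=0$. Otherwise $\sum_i\beta_i\ge\Delta$, and we take $z=-2$ and $u_i=p_i-2\beta_i/a'(p_i)$. Then every $\ell_{\beta_i}$ vanishes, and $a(u_i)\le-\beta_i+2\kappa$. Hence $A\le-\Delta+2k\kappa\le0$. All these points have norm at most $3k$, so (S1) holds.

Let $\mathcal P$ consist of the points $(p_1,\dots,p_{k-1},0)$ with $\beta_i\in\mathcal C$ and $\sum_i\beta_i=0$. There are at least $c\Delta^{-(k-2)}$ of them. For each we have $A_P=-\sum_i\ell_{\beta_i}$, which gives (S2). Distinct locations have $|P-P'|_H\ge\sqrt\kappa\,\Delta/2=6\sqrt\eta$, which is (S3).
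\end{proof}

\section{Proof of Main Results}\label{app:main}

In each proof, $\eta$ is a sufficiently large constant multiple of $\eps$.

\subsection{Proof of Theorem \ref{thm:short}}
Use Proposition~\ref{prop:systems}(i) with $q=2d_y(k-1)$. Then $D=(2d_y+1)(k-1)\le d_x$ and $|\mathcal P|\ge c\eta^{-(k-1)d_y}$. Apply Proposition~\ref{prop:transfer} with $T=\min\{d_x-D,\lfloor\eta^{-1/\gamma}\rfloor\}$. The lower bound follows because $\max\{d_x-D,1\}\ge d_x/(D+1)$. The matching upper bound is Proposition~\ref{prop:upper}(i). \qed

\subsection{Proof of Theorem \ref{thm:nod}}
We use the construction of Appendix~\ref{app:transfer} with $k=1$, $D=0$, $A=0$ and $T=\min\{d_x,\lfloor\eta^{-1/\gamma}\rfloor\}$, and make three changes.
\begin{itemize}
\item The sites lie in $Y'=[0,\eta^{1-d/d_y}]^{d_y}$. There are at least $9^{-d_y}\eta^{-d}$ of them.
\item One fixed site has floor $1/16$ and a known secret in every instance. We plant only at the other sites.
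\item No slabs are needed, and we set $f=(b-\dist(y,Y'))/C$.
\end{itemize}
As before, $f\in\mathcal F_\nu$ for a large constant $C$. By \eqref{eq:b1} and \eqref{eq:b3},
\[
CG_1(y)\le\max_\alpha\,(\eta\mu_\alpha-\|y-y_\alpha\|_\infty)^+-\dist(y,Y'),
\]
with equality at the sites. So $Cv_1$ equals $\eta/16$ in the null instance and $\eta/8$ in a planted one. The argument of Appendix~\ref{app:count}, applied to the sites other than the fixed one, gives a lower bound of $c\eta^{-d}T$ queries.

It remains to count near-optimal cubes. Let $t=2C\cdot2^{-j}$, and consider the points with $CG_1\ge Cv_1-t$. If $t<\eta/16$, they lie within $t$ of the site with the highest floor. They then meet $O(1)$ cubes of side $2^{-j}$. Otherwise $\eta2^j=O(1)$. The points lie within $t$ of $Y'$, so the number of cubes that they meet is
\[
O\big(1+\eta^{d_y-d}2^{jd_y}\big)=O\big(1+(\eta2^j)^{d_y-d}2^{dj}\big)=O(2^{dj}).
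\]
Hence all the instances belong to $\mathcal F_\nu(d,C_0)$ for a suitable $C_0$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}
The upper bounds follow from Proposition~\ref{prop:upper}. For the lower bounds, apply Proposition~\ref{prop:transfer} with $T=0$ to the systems of Proposition~\ref{prop:systems}.

System (i), with $q=\min\{2d_y(k-1),\,d_x-k+1\}$, gives $\underline e_k\ge d_y+q/2$ for $1\le k\le d_x+1$. This proves (i), and also $\underline e_k\ge d_y$ for $k=1$ and $k=d_x+1$. For larger $k$ we have $v_k=v_{d_x+1}$.

System (ii), with $q=\min\{2(d_y-1)(k-1),\,d_x-k-1\}$, gives $\underline e_k\ge d_y+(q+k-2)/2-\delta$. Letting $\delta\to0$ proves (ii). System (iii) has $D=k\le d_x$ and proves (iii). \qed

\end{document}
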